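# Model Merging Stabilizes Scaling Laws: Exact Exponents under Covariance Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In power-law kernel regression with i.i.d. data, checkpoint merging and learning rate (LR) decay attain the same data-scaling exponent. We show that worst-case covariance drift breaks this tie in favor of merging. We study one-pass SGD with Gaussian features and a fixed target. The covariance at each step is any operator between $(1-\delta)H$ and $(1+\delta)H$, and these operators need not commute. The results are governed by

$$\gamma=\frac{1-\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}}.$$

First, for source exponents $s<2-\gamma$, merges with evenly spread weights obey the drift-free scaling law for every drift. The upper and lower bounds match when the peak LR is below a constant and comparable to the mean LR. The law extends to symmetric non-quadratic losses with Hessians in the same range and additive Gaussian gradient noise. Second, we find the exact minimax exponents over all bounded LR schedules and nonnegative merge weights, against drifts that may depend on both but not on the samples. Merging beats the last iterate polynomially for every $\delta\in(0,1)$. When $s\le\gamma$, the last iterate has no polynomial rate, while merging keeps its drift-free rate. Third, the optimal exponent requires $T^{1-o(1)}$ checkpoints, however they are placed, where $T$ is the optimal accumulated LR. This many also suffice.

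## 1 Introduction

Averaging the checkpoints of a training run has become a competitor to LR decay in language model pretraining (Tian et al., 2025; Meterez et al., 2026). Anonymous (2027) describes it through a functional scaling law (FSL). For power-law kernel regression with source exponent $s$ and capacity exponent $q$, that work shows in a diffusion model that a nonsaturating merge of a constant-LR run has risk

$$\overline{\mathcal E}\asymp \underbrace{T^{-s}}_{\text{signal}}+\underbrace{T^{1/q}/N}_{\text{noise}}. \tag{1.1}$$

Here $N$ is the number of samples and $T$ is the accumulated LR. About $T^{1-1/q}$ checkpoints suffice. After tuning $T$, the last iterate of a decaying schedule attains the same rate (Li et al., 2026).

Both results assume one covariance for the whole run. In practice, data curricula change the covariance (Luo et al., 2025), and Hessian eigenvectors rotate (Chen et al., 2026).

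**Question.** *Does the scaling law of merging survive when the curvature moves, and can LR decay still replace merging?*

We answer this for drift that is bounded relative to a reference covariance. All steps share the same minimizer, and their excess risks agree up to a constant factor.

- **First, stability.** For $s<2-\gamma$ and evenly spread weights, (1.1) holds from above and below for every drift. It holds for sample-based SGD with any schedule whose peak is below a constant and comparable to its mean (Theorem 1). The proof uses no common eigenbasis, so it also covers symmetric non-quadratic losses with additive Gaussian noise (Theorem 2).
- **Second, a separation from LR decay.** We determine the best worst-case exponent of merging and that of the last iterate, over all bounded schedules. The first is strictly larger for every drift size (Theorem 3).
- **Third, checkpoint count.** Under worst-case drift, the optimal exponent requires $T^{1-o(1)}$ checkpoints, whatever the schedule, placement and nonnegative weights (Theorem 4).

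## 2 Related Work

**Averaging and scheduling with i.i.d. data.** Averaged SGD for least squares is analyzed by Dieuleveut & Bach (2016), Mücke et al. (2019), Zou et al. (2021) and Zhao et al. (2026). FSL is due to Li et al. (2025), and Li et al. (2026) use it to match the rates of averaging with the last iterate. The closest work is Anonymous (2027), whose setting and checkpoint question we adopt. All of these fix the covariance.

**Changing distributions.** Ma et al. (2023) treat kernel ridge regression under a fixed covariate shift. Evron et al. (2022) study forgetting across noiseless linear tasks. Shen et al. (2026) allow dependent covariates, with bounds involving the dimension and the smallest eigenvalue. We are not aware of a published two-sided source and capacity law for merged SGD under non-commuting drift.

**Evolution equations with rough coefficients.** Our energy estimates adapt the method of Lions (1961). Rough coefficients are known to allow a small gain in regularity (Meyers, 1963; Disser et al., 2017). They can also produce self-similar singularities, found by prescribing a solution and solving for the coefficients (Mooney, 2021; Bechtel et al., 2024). We borrow that strategy. We also use power weights in time (Auscher & Axelsson, 2011), the treatment of curvature as bounded feedback (Lessard et al., 2016), and the rising-sun construction (Riesz, 1932). Comparing a nonlinear system with a Gaussian one through its linearization is standard for gradient fields (Naddaf & Spencer, 1997).

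## 3 Preliminaries

**Setting and notation.** Let $H=\operatorname{diag}(\lambda_j)$ with $1\ge\lambda_1\ge\lambda_2\ge\cdots>0$, and assume

$$\lambda_j\sim c_\lambda j^{-q},\qquad \lambda_j|\theta_j^*|^2\asymp j^{-1-sq},\qquad q>1,\ s>0. \tag{3.1}$$

Write $\|u\|_A^2=\langle u,Au\rangle$ and $s_c=1-1/q$. The excess risk is $\mathcal E(\theta)=\frac12\|\theta-\theta^*\|_H^2$. Implicit constants never depend on $N$, the schedule or the particular drift.

**Covariance drift.** Fix $\delta\in(0,1)$. A *drift* is a deterministic sequence

$$H_k=H^{1/2}(I+B_k)H^{1/2},\qquad B_k=B_k^*,\quad \|B_k\|\le\delta .$$

The features $x_k\sim\mathcal N(0,H_k)$ are independent. Labels are $y_k=\langle\theta^*,x_k\rangle+\epsilon_k$, with independent centered noise of unit variance. The number $\gamma$ in the abstract is the solution in $(0,1)$ of

$$\frac{4\gamma}{(1+\gamma)^2}=\delta^2. \tag{3.2}$$

**Dynamics and merging.** SGD starts at $\theta_0=0$ and takes the steps

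$$\theta_{k+1}=\theta_k+\eta_k(y_k-\langle\theta_k,x_k\rangle)x_k,\qquad 0\le k<N.$$

A *schedule* is any sequence $0<\eta_k\le\eta_{\max}$, where $\eta_{\max}\le1/4$ is fixed. Intrinsic time is $t_n=\sum_{k<n}\eta_k$. Put $T=t_N$ and $\bar\eta=\max_k\eta_k$.

A *merge* is a deterministic probability vector $(w_n)_{n=0}^N$. Its risk is $\overline{\mathcal E}=\mathbb E\,\mathcal E(\sum_nw_n\theta_n)$. For $\Lambda\ge1$, the merge is *$\Lambda$-spread* if every cell $\{n:l\le t_n<l+1\}$, $l=0,1,\dots$, has weight at most $\Lambda/T$. This covers every bounded fractional profile of Anonymous (2027), including uniform averaging, tail averaging and dynamic EMA with exponent at least one.

**Signal and forgetting kernel.** Define

$$U_{n,k}=(I-\eta_{n-1}H_{n-1})\cdots(I-\eta_kH_k),\qquad M_k=\sum_{n\ge k}w_nU_{n,k},$$

$$S=\|M_0\theta^*\|_H^2,\qquad K_k=\|H^{1/2}M_{k+1}H^{1/2}\|_{\rm HS}^2 .$$

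The error $e_k=\theta^*-\theta_k$ satisfies $e_{k+1}=(I-\eta_kH_k)e_k-\eta_k\zeta_k$, where $\zeta_k=(x_kx_k^\top-H_k)e_k+\epsilon_kx_k$ is a martingale difference. Put $\rho_k=\mathbb E\|e_k\|_H^2$. The Gaussian fourth-moment formula gives

$$(1-\delta)H\preceq\mathbb E\,\zeta_k\zeta_k^\top\preceq(2+8\rho_k)H.$$

The merged error is $M_0\theta^*-\sum_k\eta_kM_{k+1}\zeta_k$. Hence

$$S+(1-\delta)\sum_{k<N}\eta_k^2K_k\ \le\ 2\overline{\mathcal E}\ \le\ S+\sum_{k<N}\eta_k^2(2+8\rho_k)K_k. \tag{3.3}$$

## 4 Scaling Laws for Merging under Drift

**Theorem 1 (Stability of the merged law).** *Let $s<2-\gamma$. There is $\eta_\circ>0$, depending only on $s$, $\delta$ and $\operatorname{tr}H$, such that the following holds. For every schedule with $\bar\eta\le\eta_\circ$ and $T\ge2\Lambda$, every $\Lambda$-spread merge and every drift,*

$$T^{-s}+\frac{T^{1/q}}N\ \lesssim\ \overline{\mathcal E}\ \lesssim\ T^{-s}+\bar\eta\,T^{1/q-1}. \tag{4.1}$$

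*The constants depend only on $H,\theta^*,\delta,\Lambda$. In particular, (1.1) holds whenever $\bar\eta\lesssim T/N$.*

The last condition covers constant, cosine, linear and warmup–stable–decay schedules. For these, no drift can help or hurt the merged model by more than a constant factor. Theorem 3 shows that the threshold $2-\gamma$ cannot be raised. The proof is in Appendices A and B.

### 4.1 Why Merging Is Stable

Drift moves error between modes. It can move error to faster modes, raising the loss sharply for a short time. Energy dissipation bounds the time integral of such spikes, so a spread merge is barely affected.

A single iterate has no such protection. For any $g<\gamma$, a drift can raise the last-iterate signal term to order $T^{g-s}$, while Theorem 1 keeps the merged term at $T^{-s}$ on the same run. This reverses the fixed-covariance comparison, in which merging always increases signal error.

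Drift can also move error to slower modes, delaying its decay. We limit this with the Lyapunov function

$$V(t,u)=\frac{2g}{1+g}\,t^{1-g}\|u\|^2+g\,t^{-g}\|u\|_{H^{-1}}^2. \tag{4.2}$$

For $g>\gamma$ and small LR, it decreases under every drift, up to summable errors. For $g<\gamma$, we construct drifts under which the signal decays no faster than $t^{g-2}$.

### 4.2 Beyond Quadratic Losses

The estimates behind Theorem 1 hold for every sequence of curvatures. They therefore apply to the random Hessians along a nonlinear trajectory.

**Theorem 2 (Symmetric non-quadratic losses).** *Let $L_k(\theta)=\Phi_k(H^{1/2}(\theta^*-\theta))$, where each $\Phi_k\in C^2(\ell^2)$ is even and $\|\nabla^2\Phi_k-I\|\le\delta$ everywhere. From $\theta_0=0$, run*

$$\theta_{k+1}=\theta_k-\eta_k\big(\nabla L_k(\theta_k)+H^{1/2}\xi_k\big),$$

*where all coordinates of all $\xi_k$ are independent standard Gaussians. Under the conditions of Theorem 1 on $s$, the schedule and the merge, (4.1) holds.*

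The excess of each $L_k$ is within a factor $1\pm\delta$ of $\mathcal E$, so the same law describes the actual loss.

## 5 Implications for Schedules and Checkpoints

Define the minimax risk with $m$ checkpoints by

$$\mathcal R(N,m)=\inf_{\text{schedules}}\ \inf_{|\operatorname{supp}w|\le m}\ \sup_{\text{drifts}}\overline{\mathcal E},$$

and put $\bar s=\min\{s,2-\gamma\}$.

### 5.1 LR Decay Cannot Replace Merging

**Theorem 3 (Exact exponents).** *For all $s>0$, $q>1$ and $\delta\in(0,1)$:*

*(i) With unrestricted merging, $\mathcal R(N,N+1)=N^{-\alpha_{\rm merge}+o(1)}$, where*

$$\alpha_{\rm merge}=\frac{\bar s}{\max\{1,\ \bar s+1/q\}}.$$

*(ii) For $m=1$, and more generally for $m=N^{o(1)}$, $\mathcal R(N,m)=N^{-\alpha_{\rm last}+o(1)}$, where*

$$\alpha_{\rm last}=\frac{(\bar s-\gamma)_+}{\max\{1,\ \bar s,\ \bar s-\gamma+1/q\}}<\alpha_{\rm merge}.$$

*(iii) For $m=1$ and each $\varepsilon>0$, the lower bound $N^{-\alpha_{\rm last}-\varepsilon}$ holds for large $N$ even if drifts must satisfy $\sum_k\|B_{k+1}-B_k\|\le C_\varepsilon\log N$.*

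As $\delta\to0$ with $s<2$, both exponents tend to the i.i.d. value $\min\{s,sq/(sq+1)\}$. Part (iii) shows that the harmful drift can be slow, changing by $O(\log N/N)$ per step on average. For $q=2$, some values are:

| $s$ | $\delta$ | $\gamma$ | i.i.d. exponent | $\alpha_{\rm merge}$ | $\alpha_{\rm last}$ |
|---|---|---|---|---|---|
| $1/4$ | $0.6$ | $1/9$ | $1/4$ | $1/4$ | $5/36$ |
| $1/4$ | $0.8$ | $1/4$ | $1/4$ | $1/4$ | $0$ |
| $1$ | $0.8$ | $1/4$ | $2/3$ | $2/3$ | $3/5$ |

### 5.2 How Dense Must the Checkpoints Be?

Let $\beta=1/\max\{1,\bar s+1/q\}$. The intrinsic time that attains $\alpha_{\rm merge}$ is $N^{\beta+o(1)}$.

**Theorem 4 (Checkpoint threshold).** *Let $m=N^{\omega+o(1)}$ with $\omega\in[0,1]$.*

- *If $\omega\ge\beta$, then $\mathcal R(N,m)=N^{-\alpha_{\rm merge}+o(1)}$.*
- *If $\omega<\beta$, there is $c>0$ such that $\mathcal R(N,m)\ge N^{-\alpha_{\rm merge}+c}$ for all large $N$.*

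Without drift, one checkpoint suffices with decay, and $T^{1-1/q}$ suffice at constant LR. With drift, the requirement becomes $T^{1-o(1)}$, because the gaps between checkpoints can be used to build up error at the checkpoint times. A dynamic EMA meets this requirement with one extra parameter vector. Appendices C and D prove Theorems 3 and 4.

## 6 Conclusion

Under worst-case bounded covariance drift, dense merging keeps its i.i.d. exponent exactly when $s\le2-\gamma$. The last iterate loses a polynomial factor under every bounded schedule.

The harmful drifts depend on the schedule, and we make no claim that natural curricula realize them. Theorem 2 requires symmetry and relatively bounded Hessians, so it does not conflict with the failure of merging that Chen et al. (2026) observe in large-step training. For $0<\omega<\beta$, Theorem 4 proves a polynomial loss but leaves its exact exponent open.

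## A Propagator Estimates

Write $u_k=U_{k,0}u$. Each factor $I-\eta_kH_k$ is bounded in the three norms $\|\cdot\|_H$, $\|\cdot\|$ and $\|\cdot\|_{H^{-1}}$. The estimates for general $u$ can be started at any index. They also apply to adjoints, which are products of the same factors in reverse order.

By (3.1), for $0<x\le1$,

$$\sum_{\lambda_j\le x}\lambda_j|\theta_j^*|^2\asymp x^s,\qquad \sum_j\min\{\lambda_j,x\}\asymp x^{s_c},\qquad \sum_{\lambda_j\le x}\lambda_j^2\asymp x^{2-1/q}.$$

**Lemma 1 (Energy).** *For every schedule and drift,*

$$\|u_n\|^2+(1-\delta)\sum_{k<n}\eta_k\|u_k\|_H^2\le\|u\|^2, \tag{A.1}$$

$$\sum_{k<n}\eta_k\|u_k\|_H^2\le\frac{4t_n}{1-\delta}\|u\|_H^2. \tag{A.2}$$

*Proof.* Since $\eta_k\|H_k\|\le1/2$, we have $\eta_k^2\|H_ku_k\|^2\le\frac12\eta_k\|u_k\|_{H_k}^2$. Expanding $\|u_{k+1}\|^2$ and summing gives (A.1).

For (A.2), note that $u_k-u\in\ell^2$ whenever $\|u\|_H<\infty$. Using $2\langle u,H_ku_k\rangle\le\|u\|_{H_k}^2+\|u_k\|_{H_k}^2$ gives

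$$\|u_{k+1}-u\|^2\le\|u_k-u\|^2-\tfrac12\eta_k\|u_k\|_{H_k}^2+\eta_k\|u\|_{H_k}^2 .$$

Sum over $k$. ∎

For $g\in(0,1)$, put $s_g=\min\{s,2-g\}$. For $g\in(\gamma,1)$, also put

$$c_g=\frac{4g}{(1+g)^2}-\delta^2>0,\qquad \eta^{(g)}=\min\Big\{\eta_{\max},\ \frac{c_g}{16},\ \frac{1-\delta}{16\operatorname{tr}H}\Big\}.$$

**Lemma 2 (Weighted decay).** *Let $g\in(\gamma,1)$, $\bar\eta\le\eta^{(g)}$ and $\tau\ge1$. Then*

$$(\tau+t_n)^{-g}\|u_n\|_{H^{-1}}^2+\sum_{k<n}\eta_k(\tau+t_k)^{1-g}\|u_k\|_H^2\lesssim\tau^{1-g}\|u\|^2+\tau^{-g}\|u\|_{H^{-1}}^2 .$$

*Proof.* Use $V$ from (4.2), and put $a=2g/(1+g)$. Consider one step from $(t,u)$ to $(t',u')=(t+\eta,u-\eta H_ku)$, with $t\ge1$. Write

$$X=\|u\|^2,\quad Y=\|u\|_{H^{-1}}^2,\quad Z=\|u\|_H^2,\quad p=aH^{1/2}u+\frac g{t'}H^{-1/2}u.$$

We have $H_ku=Hu+H^{1/2}h$ with $\|h\|^2\le\delta^2Z$. Also $\|H_ku\|^2\le\|H_ku\|_{H^{-1}}^2\le4Z$. Thus

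$$V(t',u')-V(t',u)\le\eta\,t'^{\,1-g}\Big[-2aZ-\frac{2g}{t'}X-2\langle p,h\rangle+8\eta Z\Big].$$

The mean value theorem gives $t'^{-g}-t^{-g}\le-g\eta\,t'^{-g-1}$ and $t'^{\,1-g}-t^{1-g}\le(1-g)\eta\,t'^{-g}+\eta^2t^{-g-1}$. Hence

$$V(t',u)-V(t,u)\le\eta\,t'^{\,1-g}\Big[\frac{a(1-g)}{t'}X-\frac{g^2}{t'^2}Y\Big]+\frac{\eta^2}{t^2}V(t,u).$$

Add these inequalities and use

$$-2\langle p,h\rangle\le\|p\|^2+\|h\|^2\le(a^2+\delta^2)Z+\frac{2ag}{t'}X+\frac{g^2}{t'^2}Y.$$

The $Y$ terms cancel. So do the $X$ terms, because $a(1+g)=2g$. The coefficient of $Z$ is $a^2-2a+\delta^2+8\eta=-c_g+8\eta\le-c_g/2$. Therefore

$$V(t',u')\le(1+\eta^2/t^2)V(t,u)-\tfrac12c_g\eta\,t'^{\,1-g}Z.$$

Iterate with $t=\tau+t_k$, using $\sum_k\eta_k^2/(\tau+t_k)^2\le1$. ∎

**Lemma 3.** *Let $g\in(\gamma,1)$ and $\bar\eta\le\eta^{(g)}$.*

*(a) For every $u$, $\|U_{n,k}u\|_H^2\lesssim(1+t_n-t_k)^g\|u\|_H^2$.*

*(b) If $\tau\ge1$ and $u$ is supported on $\{j:\lambda_j\ge1/\tau\}$, then*

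$$\sum_k\eta_k(\tau+t_k)^{1-g}\|u_k\|_H^2\lesssim\tau^{2-g}\|u\|_H^2.$$

*(c) If $u=\theta^*$, $s\ne2-g$ and $t\ge1$, then*

$$\frac1t\sum_{k:\,t_k<t+1}\eta_k\|u_k\|_H\lesssim t^{-s_g/2}.$$

*Proof.* (a) Apply Lemma 2 to the reversed product with $\tau=1$. It gives $\|H^{-1/2}U_{n,k}^*H^{1/2}\|^2\lesssim(1+t_n-t_k)^g$. Take adjoints.

(b) In Lemma 2, use $\|u\|^2\le\tau\|u\|_H^2$ and $\|u\|_{H^{-1}}^2\le\tau^2\|u\|_H^2$.

(c) Split $\theta^*$ into the blocks $\{1/\tau<\lambda_j\le2/\tau\}$, for $\tau=2,4,\dots$ up to $2t$, and the remaining tail. By (b) and Cauchy–Schwarz, one block contributes at most

$$\frac Ct\Big(\sum_{t_k<t+1}\eta_k(\tau+t_k)^{g-1}\Big)^{1/2}\tau^{(2-g-s)/2}\lesssim t^{g/2-1}\tau^{(2-g-s)/2}.$$

This geometric series sums to $O(t^{-s_g/2})$. By (A.2), the tail contributes $O(t^{-s/2})$. ∎

## B Proofs of Theorems 1 and 2

Let $\mathbf b_j$ be the coordinate vectors, and put $v_j=\sqrt{\lambda_j}\,\mathbf b_j$. Then

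$$K_k=\sum_j\|M_{k+1}v_j\|_H^2=\sum_j\|M_{k+1}^*v_j\|_H^2.$$

Fix $g\in(\gamma,1)$ with $s\ne2-g$, and assume $\bar\eta\le\eta^{(g)}$. Steps 1–4 show that, for every $s>0$, $T\ge1$ and $\Lambda$-spread merge,

$$\overline{\mathcal E}\lesssim T^{-s_g}+\bar\eta\,T^{-s_c}. \tag{B.1}$$

For Theorem 1, choose $g<2-s$, so that $s_g=s$. Below, $u_k=U_{k,0}\theta^*$.

**Step 1: Multiplicative noise.** This step does not involve the merge. Put $K_{n,k}=\|H^{1/2}U_{n,k+1}H^{1/2}\|_{\rm HS}^2$. Applying (A.1) to each $v_j$, backward and forward, gives

$$\sum_{k<n}\eta_kK_{n,k}\le\frac{\operatorname{tr}H}{1-\delta}\le\frac1{16\bar\eta},\qquad \sum_{k<n<N}\eta_nK_{n,k}\le\frac1{16\bar\eta},$$

where the first sum is over $k$ and the second is over $n$.

Let $\tilde\rho_k=(\rho_k-1)_+$, so that $2+8\rho_k\le10+8\tilde\rho_k$. Apply (3.3) to the single iterate $n$. The constant $10$ contributes at most $10/16<1$, so

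$$\tilde\rho_n\le\|u_n\|_H^2+8\sum_{k<n}\eta_k^2\tilde\rho_kK_{n,k}.$$

The two bounds on $K_{n,k}$ now yield

$$\max_n\tilde\rho_n\le2\max_n\|u_n\|_H^2,\qquad \sum_{n<N}\eta_n\tilde\rho_n\le2\sum_{n<N}\eta_n\|u_n\|_H^2. \tag{B.2}$$

**Step 2: From spread weights to time averages.** Extend the run beyond $N$ with LR $\bar\eta$, covariance $H$ and zero weights. Every cell then has $\sum_i\eta_i\ge1/2$. If nonnegative numbers satisfy $X_n\le Y_i$ for all $n,i$ in a cell, then within that cell

$$\sum_nw_nX_n\le\frac{2\Lambda}T\sum_i\eta_iY_i. \tag{B.3}$$

In the $H$-norm, each factor $I-\eta_kH_k$ is within $2\eta_k\le1/2$ of the identity. So products across one cell, and their inverses, are bounded by an absolute constant. By (B.3) and Lemma 3(c),

$$\sqrt S\le\sum_nw_n\|u_n\|_H\lesssim T^{-s_g/2}. \tag{B.4}$$

Similarly, Jensen's inequality gives

$$K_k\le\sum_j\sum_{n>k}w_n\|U_{n,k+1}v_j\|_H^2\lesssim\frac1T\sum_j\lambda_j\lesssim\frac1T. \tag{B.5}$$

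Here the cell containing $k+1$ is bounded directly, and later cells by (B.3) and (A.1).

**Step 3: The integrated kernel.** Fix $j$, and put $z_k=M_k^*v_j$ and $D=\sum_k\eta_k\|z_{k+1}\|_H^2$. Then

$$z_k=(I-\eta_kH_k)z_{k+1}+w_kv_j,\qquad z_k=0\ \text{ for }k>N.$$

One step of (A.1) gives

$$\|z_k\|^2-2w_k\langle v_j,z_k\rangle\le\|z_k-w_kv_j\|^2\le\|z_{k+1}\|^2-(1-\delta)\eta_k\|z_{k+1}\|_H^2 .$$

Summing yields $(1-\delta)D\le2\sum_kw_k\langle v_j,z_k\rangle$. We bound the right side in two ways.

First, $\|z_k\|\le\|v_j\|$, so $D\lesssim\lambda_j$.

Second, $\langle v_j,z_k\rangle\le\|z_k\|_H$. For $n,i$ in one cell, the recursion gives $\|z_n\|_H\lesssim\|z_{i+1}\|_H+1/T$. By (B.3) and Cauchy–Schwarz, $D\lesssim\sqrt{D/T}+1/T$. Thus $D\lesssim1/T$.

Summing over $j$,

$$\sum_k\eta_kK_k\lesssim\sum_j\min\{\lambda_j,1/T\}\lesssim T^{-s_c}. \tag{B.6}$$

**Step 4: The upper bound.** Split $\theta^*$ at $\lambda_j=1/T$. Apply (A.1) to the head and (A.2) to the tail. Since $s_c<1$,

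$$\frac1T\sum_{n<N}\eta_n\|u_n\|_H^2\lesssim\sum_j|\theta_j^*|^2\min\{\lambda_j,1/T\}\lesssim T^{-\min\{s,s_c\}}.$$

By (B.2) and (B.5), $\sum_k\eta_k^2\tilde\rho_kK_k\lesssim\bar\eta\,(T^{-s}+T^{-s_c})$. Insert this, (B.4) and (B.6) into (3.3) to obtain (B.1).

**Step 5: The lower bound for every drift.** Now assume $s<2-g$ and $T\ge2\Lambda$. Let $\Pi$ project onto $\{j:\lambda_j\le1/(AT)\}$, for a large constant $A$. The recursion gives

$$H^{1/2}(u_n-u_0)=-H\sum_{k<n}\eta_k(I+B_k)H^{1/2}u_k,$$

and therefore

$$\|\Pi(u_n-u_0)\|_H\le\frac2{AT}\sum_{k<n}\eta_k\|u_k\|_H. \tag{B.7}$$

By Lemma 3(c), this is $O(A^{-1}T^{-s/2})$. On the other hand, $\|\Pi\theta^*\|_H\asymp(AT)^{-s/2}$. Since $s<2$, a large $A$ ensures

$$\|\Pi(M_0\theta^*-\theta^*)\|_H\le\tfrac12\|\Pi\theta^*\|_H. \tag{B.8}$$

Thus $S\gtrsim T^{-s}$.

Inequality (B.7) also holds for the solution started from $\mathbf b_j$ at index $k+1$. With (A.2), it gives $|(U_{n,k+1})_{jj}-1|\le C/A\le1/2$ whenever $\lambda_j\le1/(AT)$. Put $W_k=\sum_{n>k}w_n$. For these $j$,

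$$(M_{k+1})_{jj}\ge W_k/2. \tag{B.9}$$

These diagonal entries alone give

$$\sum_k\eta_k^2K_k\gtrsim T^{1/q-2}\sum_k(\eta_kW_k)^2\ge\frac{T^{1/q-2}}N\Big(\sum_nw_nt_n\Big)^2 .$$

The first $\lfloor T/(2\Lambda)\rfloor$ cells carry at most half the weight, so $\sum_nw_nt_n\ge T/(8\Lambda)$. With (3.3), this proves Theorem 1. ∎

**Proof of Theorem 2.** Let $e_k^\pm$ be the errors started from $\pm\theta^*$ and driven by the same noise. Let $\bar e^\pm$ be their merges. Since $\nabla\Phi_k$ is odd and the noise is symmetric, $\mathbb E\bar e^+=\mathbb E(\bar e^+-\bar e^-)/2$.

The half-difference $(e_k^+-e_k^-)/2$ starts at $\theta^*$ and follows the noiseless linear recursion. Its operator $I+B_k$ is the average of $\nabla^2\Phi_k$ over the segment joining $H^{1/2}e_k^-$ and $H^{1/2}e_k^+$. So (B.4) and (B.8) hold for every realization. Taking expectations gives $\|\mathbb E\bar e^+\|_H^2\asymp T^{-s}$.

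For the variance, use the standard inequalities

$$\|\mathbb E\nabla F\|^2\le\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$$

for Lipschitz functions $F$ of independent standard Gaussians. Both follow from the Hermite expansion. Apply them to each coordinate of $H^{1/2}\bar e^+$. The derivative of this vector in $\xi_k$ is $\eta_kH^{1/2}M_{k+1}H^{1/2}$, where $M_{k+1}$ is formed from the Hessians along the trajectory. The pathwise bound (B.6) gives total variance $O(\bar\eta T^{-s_c})$. The pathwise bound (B.9) gives total variance $\gtrsim T^{1/q}/N$, as in Step 5. ∎

## C Constructing Drifts

Fix $g\in(0,\gamma)$ and any schedule. After flipping coordinate signs, assume $\theta_j^*>0$.

### C.1 Drift as a Control

The vector $r_k=H^{1/2}u_k$ satisfies

$$r_{k+1}=(I-\eta_kH)r_k+\eta_kHf_k,\qquad f_k=-B_kr_k. \tag{C.1}$$

Conversely, suppose $(r,f)$ solves this recursion with $r_k\ne0$. Call $\delta^2\|r_k\|^2-\|f_k\|^2$ its *surplus*. If the surplus is always nonnegative, a drift realizes the solution. Indeed, put $\hat r=r_k/\|r_k\|$ and $\hat f=f_k/\|r_k\|$, and take

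$$B_k=\langle\hat f,\hat r\rangle I-\hat f\hat r^\top-\hat r\hat f^\top. \tag{C.2}$$

Then $B_k\hat r=-\hat f$. On a plane containing $\hat r$ and $\hat f$, this operator is symmetric and traceless. On the complement it is the scalar $\langle\hat f,\hat r\rangle$. Hence $\|B_k\|=\|\hat f\|\le\delta$.

A *move* is a solution $(R,F)$ of the recursion with $R_0=0$ and $R_k\ge0$ coordinatewise. We use the following rule repeatedly: when nonnegative solutions with disjointly supported controls are added, the surplus of the sum is at least the sum of the surpluses.

### C.2 Self-Similar Profiles

**Lemma 4.** *Put $\sigma_+=2-g$ and $\sigma_-=g$. There are constants $A$, $\ell>0$ and $\delta_1<\delta$, and smooth functions $P_\pm\ge0$ on $[0,\infty)$, with the following properties. The support of $P_+$ lies in $(1/A,A)$, that of $P_-$ lies in $[0,A)$, and $P_-(0)>0$. With $Q_\pm=P_\pm\pm P_\pm'$, for any choice of $\mu_i\in[e^{-(i+1)\ell},e^{-i\ell})$ and all $x>0$,*

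$$\sum_{i\in\mathbb Z}\mu_i^{\sigma_\pm}Q_\pm(\mu_ix)^2\le\delta_1^2\,\Sigma_\pm(x),\qquad \Sigma_\pm(x):=\sum_{i\in\mathbb Z}\mu_i^{\sigma_\pm}P_\pm(\mu_ix)^2\asymp x^{-\sigma_\pm}.$$

*Proof.* Let $\kappa=(1-g)/(1+g)$. Then $1-\kappa^2=4g/(1+g)^2<\delta^2$. Start with

$$P_+(x)=x^ge^{-\kappa x},\qquad P_-(x)=(g+(1-\kappa)x)e^{-\kappa x}.$$

Differentiation gives $Q_+=x^{g-1}P_-$ and $Q_-=(1-\kappa^2)x^{1-g}P_+$. Integration by parts gives $\int Q_+P_-=\int P_+Q_-$. Together, these imply for both signs that

$$\int_0^\infty Q_\pm^2\,x^{\sigma_\pm-1}dx=(1-\kappa^2)\int_0^\infty P_\pm^2\,x^{\sigma_\pm-1}dx.$$

Cut off both functions smoothly at infinity, and cut off $P_+$ at scale $\varepsilon$ near zero. The derivative of the latter cutoff contributes a term of squared weighted norm $O(\varepsilon^g)$. So the ratio of the two integrals can be kept below $\delta^2$.

After multiplication by $\ell x^{\sigma_\pm}$, the sums in the lemma are Riemann sums of mesh $\ell$ for these integrals in the logarithmic variable. The integrands have bounded variation, so the errors are $O(\ell)$, uniformly in $x$ and the $\mu_i$. Take $\ell$ small. ∎

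Since $\lambda_{j+1}/\lambda_j\to1$, every bin with $i\ge i_0$ contains eigenvalues of both even and odd index. For $i\ge i_0$ we take $\mu_i$ to be an eigenvalue of the required parity, and we label its coordinate by $i$.

### C.3 Moving Error to Slow Modes

**Lemma 5.** *There are a constant $t_*$ and a move on even coordinates with these properties:*

- *$\|F_k\|\lesssim1$ for all $k$.*
- *For $t_k\ge t_*$, both $\|R_k\|^2$ and the surplus are $\asymp t_k^{g-2}$.*
- *For each $t>0$, the vectors $R_k$ with $t_k\in[t,4t]$ are supported on a common set of $O(1)$ coordinates.*

*Proof.* For $i\ge i_0$, set $R_{k,i}=\mu_i^{1-g/2}P_+(\mu_it_k)$. Solving (C.1) for the control and applying Taylor's theorem gives

$$F_{k,i}=\mu_i^{1-g/2}\big[Q_+(\mu_it_k)+O(\eta_k\mu_i)\mathbf 1\{\mu_it_k\le A\}\big]. \tag{C.3}$$

This is bounded in $\ell^2$. For large $t_k$, the terms with $i<i_0$ in $\Sigma_+(t_k)$ vanish. So $\|R_k\|^2=\Sigma_+(t_k)$, and

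$$\|F_k\|\le\delta_1\|R_k\|+Ct_k^{g/2-2}\le\tfrac12(\delta+\delta_1)\|R_k\|.$$

The last property follows from the support of $P_+$. ∎

Let $r^0$ be the uncontrolled solution started at $H^{1/2}\theta^*$. Its $j$th coordinate lies between $e^{-2\lambda_jt_k}$ and $e^{-\lambda_jt_k}$ times the initial value. Hence $\|r_k^0\|^2\asymp(1+t_k)^{-s}$.

Add a small constant multiple of the move in Lemma 5. The surplus of $r^0$ covers any deficit before $t_*$. We call the sum the *base solution*. It satisfies

$$\text{surplus at step }k\ \gtrsim\ (1+t_k)^{-s_g}. \tag{C.4}$$

### C.4 Concentrating Error at One Checkpoint

**Lemma 6.** *If $t_n$ exceeds a constant, there is a move on odd coordinates with surplus at least $-1$, with $F_k=0$ for $k\ge n$, and with $\|R_n\|^2\gtrsim t_n^g$.*

*Proof.* Let $d$ be a large constant. Put $x_k=t_n-t_k$, and let $k^*\le n$ be the first index with $x_{k^*}<d$. Use the modes with $A/t_n\le\mu_i\le A/d$. Set

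$$R_{k,i}=\mu_i^{g/2}P_-(\mu_ix_k)\quad(k\le k^*),\qquad F_k=0\quad(k\ge k^*).$$

Then $R_0=0$. For $k<k^*$,

$$F_{k,i}=\mu_i^{g/2}\big[Q_-(\mu_ix_k)+O(\eta_k\mu_i)\mathbf 1\{\mu_ix_k\le2A\}\big]. \tag{C.5}$$

For $d$ large, Lemma 4 gives

$$\|F_k\|\le\delta_1\Sigma_-(x_k)^{1/2}+Cx_k^{-1-g/2}\le\delta\,\Sigma_-(x_k)^{1/2}.$$

Modes above $A/d$ contribute nothing to $\Sigma_-(x_k)$, and those below $A/t_n$ contribute $O(t_n^{-g})$. So

$$\Sigma_-(x_k)\le\|R_k\|^2+Ct_n^{-g}, \tag{C.6}$$

and the surplus is at least $-Ct_n^{-g}$.

Fix one mode so slow that $P_-\ge P_-(0)/2$ on $[0,\mu_id]$. It is in use once $t_n$ is large. Its coordinate at $k^*$ is at least a positive constant, and it loses only a constant factor in the remaining time. Thus $\|R_n\|\gtrsim1$. Multiply the move by $c\,t_n^{g/2}$. ∎

### C.5 Concentrating Error at Arbitrary Checkpoints

**Lemma 7.** *Let $\pi$ be a probability vector on at most $m$ indices, all with $t_n\in[\tau/2,2\tau]$. If $\tau/m$ exceeds a constant, there is a move on odd coordinates with surplus at least $-1$, with $F_k=0$ for $t_k\ge2\tau$, and with*

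$$\Big\|\sum_n\pi_nR_n\Big\|^2\gtrsim\frac{(\tau/m)^{c_0\delta^2}}{\log\tau},\qquad c_0=2^{-18}.$$

*Proof.* **Step 1: Nested blocks.** View $\pi$ as positive masses $p_1,p_2,\dots$ at times $a_1<a_2<\cdots$. For $h>0$, place closed intervals of lengths $hp_i$, working from right to left. The last ends at the last atom. Interval $i$ ends at the smaller of $a_i$ and the left endpoint of interval $i+1$. Call the connected components of their union *$h$-blocks*.

A block ends at its last atom, and it contains exactly the atoms whose intervals form it. Thus $|I|=h\,\pi(I)$. As $h$ grows, endpoints move left and touching intervals continue to touch. So each $(h/2)$-block lies in an $h$-block, its *parent*, and has at most half the parent's length.

The *free part* of a block is the part not covered by its children. Suppose $I$ begins with atom $i$, and its child $I'$ ends with atom $i'$. Put $P=p_i+\dots+p_{i'}$. The block $I$ extends at least $hP$ to the left of $a_{i'}$, and children occupy exactly $hP/2$ of that portion of $I$. Hence free time at least $hP/2$ precedes $I'$.

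Call $I'$ *good* if $P\ge\pi(I)/2$. A good child is preceded by free time at least $|I|/4$. Good children carry at least half of the parent's mass.

**Step 2: The control.** Call $I$ *long* if $|I|\ge d$. Choose the constant $d\ge2$ so that, for every long $I$ with $2^b\le|I|<2^{b+1}$, the interval $[2^{-b-2},2^{-b-1})$ contains an odd-indexed eigenvalue. Fix one for each $b$, and denote its index by $j(I)$. Then $1/4\le\lambda_{j(I)}|I|\le1$, and nested blocks receive distinct modes.

Use the levels

$$h_l=2^{-l-1}\tau,\qquad 0\le l\le L=\lfloor\log_2(\tau/(4md))\rfloor.$$

All blocks lie in $[0,2\tau]$. Set $G(I)=0$ at level zero. For a child $I'$ of $I$, set $G(I')=G(I)+1$ if $I$ is long and $I'$ is good, and $G(I')=G(I)$ otherwise.

Let $\varepsilon=2^{-16}\delta^2$. On the free part of each long block of level less than $L$, set

$$F(t)=(1+\varepsilon)^{G(I)/2}\,\mathbf b_{j(I)}.$$

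These free parts are disjoint. Set $F(t)=0$ elsewhere. Let $F_k$ be the average of $F$ over $[t_k,t_{k+1})$. Let $R$ be the resulting move, and write $R(t)=R_k$ on that interval.

**Step 3: The surplus.** Let $t$ lie in a good child of a long block $I$. Free time of $I$ totaling at least $|I|/4-1/4\ge|I|/8$ precedes the step containing $t$. Mode $j(I)$ retains at least a fraction $e^{-2}$ of any input across $I$. Therefore

$$R_{j(I)}(t)\ge\frac{e^{-2}}{32}(1+\varepsilon)^{G(I)/2}\ge2^{-8}(1+\varepsilon)^{G(I)/2}.$$

Now let $t$ lie in any block $I$. Summing over its ancestors gives

$$1+\delta^2\|R(t)\|^2\ge1+\varepsilon\sum_{0\le i<G(I)}(1+\varepsilon)^i=(1+\varepsilon)^{G(I)}. \tag{C.7}$$

In particular, $\|F(t)\|^2\le1+\delta^2\|R(t)\|^2$ for all $t$. Averaging over a step shows that the surplus is at least $-1$.

**Step 4: The gain.** At each level, short blocks have total mass at most $md/h_l\le1/2$. For an atom drawn from $\pi$, the count $G$ therefore increases at each level with probability at least $1/4$. Its final mean is at least $L/4$. By (C.7) and Jensen's inequality,

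$$1+\sum_n\pi_n\|R_n\|\ge(1+\varepsilon)^{L/8}\gtrsim(\tau/m)^{\varepsilon/8}.$$

The vectors $R_n$ are nonnegative and use $O(\log\tau)$ coordinates in total. Comparing $\ell^1$ and $\ell^2$ norms gives

$$\Big\|\sum_n\pi_nR_n\Big\|\gtrsim(\log\tau)^{-1/2}\sum_n\pi_n\|R_n\|,$$

which proves the claim. ∎

## D Proofs of Theorems 3 and 4

### D.1 Upper Bounds

Take $g\in(\gamma,1)$ with $g\notin\{2-s,1/q\}$.

**Merging.** Suppose $\omega\ge\beta$. Put $T=\min\{\eta^{(g)}N,N^\beta,m\}$, and use the constant LR $T/N$. Average one checkpoint from each of the first $\lfloor T\rfloor$ cells. This merge is $2$-spread, so (B.1) bounds its risk by $O(T^{-s_g}+T^{1/q}/N)$. Letting $g\downarrow\gamma$ gives $\mathcal R(N,m)\le N^{-\alpha_{\rm merge}+o(1)}$.

**The last iterate.** If $\bar s\le\gamma$, returning $\theta_0$ gives the required bound. Otherwise, take $g$ close enough to $\gamma$ that $g<s_g$. For $1\le T\le g\eta^{(g)}N$, use the power-decay schedule $t_k=T[1-(1-k/N)^{1/g}]$. It satisfies

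$$\eta_k\le\frac{T^g}{gN}(T-t_k)^{1-g}\le\frac T{gN}. \tag{D.1}$$

Apply Lemma 3(a) from each earlier index, and average using Lemma 3(c). This gives

$$\|U_{n,0}\theta^*\|_H^2\lesssim(1+t_n)^{g-s_g}.$$

By (B.2), $\rho_k\lesssim1$ for all $k$. The noise term is therefore at most a constant times

$$\sum_j\sum_k\eta_k^2\|U_{N,k+1}^*v_j\|_H^2.$$

For $\lambda_j\ge1/T$, use (D.1) and Lemma 3(b) on the reversed run with $\tau=1/\lambda_j$. The inner sum is $O(T^g\lambda_j^g/N)$. For the other modes, (A.1) bounds it by $O(T\lambda_j/N)$. Summing over $j$ gives

$$\overline{\mathcal E}\lesssim T^{g-s_g}+\frac{T^{\max\{g,1/q\}}}N .$$

Optimize $T$ and let $g\downarrow\gamma$ to obtain $\alpha_{\rm last}$. The inequality $\alpha_{\rm last}<\alpha_{\rm merge}$ holds because $x/\max\{1,x+1/q\}$ is strictly increasing on $[0,\infty)$.

### D.2 Lower Bound for Any Number of Checkpoints

From now on, $g\in(0,\gamma)$. Fix a schedule and a merge with at most $m$ checkpoints. For $\tau\ge1$, let $p$ be the weight of $J=\{n:\tau\le1+t_n<2\tau\}$, and suppose $p>0$.

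**Noise.** Take $B_k=0$. Modes with $\lambda_j\le1/\tau$ satisfy $(M_k)_{jj}\ge e^{-4}p$ for $k\le\min J$. Also $\sum_{k<\min J}\eta_k^2\ge(\tau-1)^2/N$. So (3.3) gives

$$\overline{\mathcal E}\gtrsim p^2\Big[\tau^{-s}+\frac{\tau^{1/q-2}(\tau-1)^2}N\Big]\gtrsim p^2\,\frac{\tau^{1/q}}N. \tag{D.2}$$

**Signal.** All constructed solutions are nonnegative. We may therefore discard checkpoints and moves when bounding $S=\|\sum_nw_nr_n\|^2$ from below.

In the base solution, the uncontrolled part gives $S\gtrsim p^2\tau^{-s}$. For large $\tau$, the move of Lemma 5 uses $O(1)$ coordinates on $J$, so it gives $S\gtrsim p^2\tau^{g-2}$. If $\tau/m$ is large, also add $c\tau^{-s_g/2}$ times the move of Lemma 7, with $\pi$ equal to $w$ conditioned on $J$. By (C.4), the surplus remains nonnegative. In all cases, some drift has

$$S\gtrsim p^2\,\frac{\tau^{-s_g}(1+\tau/m)^{c_0\delta^2}}{\log(2\tau)}. \tag{D.3}$$

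**Exponents.** Some dyadic $\tau\in[1,N]$ has $p\ge1/(1+\log_2N)$. Combine (D.2) and (D.3), write $\tau=N^x$, and let $g\uparrow\gamma$:

$$\liminf_{N\to\infty}\frac{\log\mathcal R(N,m)}{\log N}\ge\min_{0\le x\le1}\max\Big\{-\bar sx+c_0\delta^2(x-\omega)_+,\ \frac xq-1\Big\}.$$

Without the term containing $c_0$, the unique minimizer is $x=\beta$. The maximum there equals $-\alpha_{\rm merge}$ and is attained by the first entry. If $\omega<\beta$, the added term is positive at $x=\beta$, so by compactness the minimum is strictly larger. Together with D.1, this proves Theorem 4. The case $\omega=1$ proves Theorem 3(i). ∎

### D.3 Lower Bound for Few Checkpoints

Choose $n$ with $w_n\ge1/m$, and put $\tau=1+t_n$. We claim that

$$\sup_{\text{drifts}}\overline{\mathcal E}\gtrsim m^{-2}\max\Big\{\tau^{g-s_g},\ \frac{\tau^{1/q}}N,\ \frac{\tau^g}N\Big\}. \tag{D.4}$$

For bounded $\tau$, the drift-free signal proves this. Suppose $\tau$ is large.

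For the first term, add $c\tau^{-s_g/2}$ times the move of Lemma 6 to the base solution. By (C.4), a drift realizes the sum, and $S\ge w_n^2\|r_n\|^2\gtrsim w_n^2\tau^{g-s_g}$.

The second term follows from (D.2).

For the third, put $\tilde r_k=H^{1/2}M_k^*v_1$. Then $K_k\ge\|\tilde r_{k+1}\|^2$ and

$$\tilde r_k=\big(I-\eta_kH(I+B_k)\big)\tilde r_{k+1}+w_k\lambda_1\mathbf b_1 .$$

This is (C.1) in reverse time, with a nonnegative source. Set $B_k=0$ for $k\ge n$, and run backward from $n$. The uncontrolled solution is nonnegative, and its first coordinate is $\gtrsim w_n$ while $t_n-t_k\le t_*$. Add $cw_n$ times the move of Lemma 5 for the reversed schedule. The surplus is nonnegative, so (C.2) realizes the sum.

For this drift, $K_k\gtrsim w_n^2\tau^{g-2}$ for all $k<n$. Since $\sum_{k<n}\eta_k^2\ge t_n^2/N$, (3.3) gives the third term.

Minimize (D.4) over $\tau\in[1,N]$ and let $g\uparrow\gamma$. Together with D.1, this proves Theorem 3(ii). ∎

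### D.4 Slow Drift Suffices

Let $m=1$, and fix $g$ so close to $\gamma$ that (D.4) gives an exponent within $\varepsilon/2$ of $\alpha_{\rm last}$. Set $B_k=0$ for $k\ge n$. The right side of (C.2) is Lipschitz in $(\hat r,\hat f)$ on the unit balls. Hence

$$\|B_{k+1}-B_k\|\lesssim\frac{\|r_{k+1}-r_k\|+\|f_{k+1}-f_k\|}{\|r_k\|}.$$

Consider the signal construction of D.3, and write $\Delta_k=\eta_k+\eta_{k+1}$. By (C.4), $\|r_k\|\gtrsim(1+t_k)^{-s_g/2}$. We bound the increments of its three components.

- The uncontrolled part changes by $\eta_k\|Hr_k^0\|\lesssim\eta_k(1+t_k)^{-1-s/2}$.
- By (C.3), the state and control of Lemma 5 change by $O(\Delta_k(1+t_k)^{g/2-2})$.
- Let $b\asymp\tau^{(g-s_g)/2}$ be the total multiplier of the profile in Lemma 6. For $k<k^*-1$, (C.5) bounds its increments by $O(b\Delta_kx_k^{-1-g/2})$. Meanwhile (C.4) and (C.6) give $\|r_k\|\gtrsim b\,x_k^{-g/2}$. For $k\ge k^*$, its increment is at most $\eta_k\|r_k\|$, and $x_k<d$.

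Thus, apart from the two steps where controls are switched off,

$$\|B_{k+1}-B_k\|\lesssim\Delta_k\Big(\frac1{1+t_k}+\frac1{1+t_n-t_k}\Big).$$

These terms sum to $O(\log N)$, and each exceptional step contributes at most $2$.

The noise construction uses only Lemma 5 and one exponentially decaying coordinate, so the same estimate applies in reverse time. This proves Theorem 3(iii). ∎
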